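# Convergence of Proximal Multivariate Gaussian Fitting without a Boundedness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** The FIGARO algorithm of Chouzenoux, Lau, Lefort and Pesquet fits a Gaussian shape to sampled data by proximal alternating minimization. Its convergence was established under the assumption that the precision matrices remain bounded. In this paper, we remove this assumption without modifying the cost function or the algorithm. For all data, positive parameters and feasible initial points, the iterates converge with finite length once a term $c\sqrt{i}\,P$ is subtracted from the $i$-th precision matrix. The constant $c$ is explicit, and $P$ is the orthogonal projector onto the normal space of an affine subspace spanned by sample points. The limit is a blockwise minimizer of the fitting problem posed on that subspace. Bounded runs correspond to $P=0$, and the rank of $P$ equals the number of eigenvalues of the precision matrix that ever reach a threshold computable in advance. We also give an a priori sufficient condition for $P=0$, and we show that, for every dataset, unbounded runs occur from a nonempty relatively open set of initial points.

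**Keywords** Gaussian fitting · Kullback-Leibler divergence · Proximal alternating minimization · Unbounded iterates · Łojasiewicz inequality

## 1 Introduction

Gaussian shapes are a standard model for the point spread function of an optical instrument. Given intensities $y\in\mathbb R^N$ measured at points $x_1,\dots,x_N$ of $\mathbb R^Q$, one looks for a decomposition
$$y\approx a\mathbf 1+bp,$$
where $a$ is a background, $b$ is an amplitude, and $p$ is close to a sampled Gaussian density with mean $\mu$ and precision matrix $C$. Chouzenoux, Lau, Lefort and Pesquet [6] measure this closeness by a Kullback-Leibler divergence. They minimize the resulting cost by a proximal alternating method named FIGARO. Their main result [6, Theorem 4.1] states that the iterates have finite length and converge to a blockwise minimizer, *provided that the precision matrices $C^{(i)}$ are bounded*.

Two kinds of earlier work bear on this proviso. The first is the general theory of descent methods under the Kurdyka-Łojasiewicz inequality [2,3,7]. It yields convergence of bounded runs, but it does not determine whether a run is bounded. Boundedness cannot be deduced from coercivity here, since the cost is unbounded from below for every dataset (Remark 1). The second approach changes the problem. Ajdenbaum et al. [1] treat a centered variant with a convolution operator, add a squared Frobenius penalty on the precision variable to make the cost coercive, and prove convergence for the penalized cost. A related degeneracy is known for the EM algorithm applied to Gaussian mixtures, whose behavior near degenerate solutions is analyzed in [4,8]. We are not aware of a result describing all the runs of FIGARO.

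The aim of this paper is to give such a description. We prove that every run started from a feasible point selects an affine subspace $L$ spanned by sample points, and that
$$C^{(i)}=\sqrt{\gamma_D\lambda\, i/\Delta}\;P+\widehat C+o(1).$$
Here $P$ projects orthogonally onto the normal space of $L$, $\gamma_D$ is a step size, $\lambda$ is the regularization weight, and $\Delta$ is the voxel volume. The other variables and the covariance matrices $(C^{(i)})^{-1}$ always converge with finite length. The limit is a blockwise minimizer of the fitting problem on $L$. The theorem of [6] is the case $L=\mathbb R^Q$. When $L\ne\mathbb R^Q$, we say that the run *collapses*. The main new tool is a Lyapunov function which, unlike the cost, is bounded from below.

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the convergence theorem. Section 5 gives conditions under which collapse is excluded or does occur, and Section 6 concludes.

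## 2 Variational Formulation

Let $x_1,\dots,x_N\in\mathbb R^Q$ and $y\in\mathbb R^N$ be arbitrary, let $\Delta,\lambda,\varepsilon>0$, and let $\mathscr A,\mathscr B$ be nonempty compact intervals. For a symmetric matrix $C$, we denote its eigenvalues by $\sigma_1(C)\ge\dots\ge\sigma_Q(C)$ and its determinant by $|C|$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\|w\|_C^2=w^\top Cw$.

Let $g(\cdot,\mu,C)$ be the Gaussian density with mean $\mu$ and precision $C$. The cost of [6] is
$$F(a,b,p,\mu,C)=\frac12R(a,b,p)+\lambda\sum_{n=1}^Np_n\log\frac{p_n}{g(x_n,\mu,C)},\qquad R(a,b,p)=\|y-a\mathbf 1-bp\|^2,$$
on the feasible set
$$\mathscr D=\mathscr A\times\mathscr B\times\Big\{p\ge0\ \Big|\ \sum_np_n=\Delta^{-1}\Big\}\times\mathbb R^Q\times\{C\succeq\varepsilon I\},$$
and $F=+\infty$ elsewhere. The matrix variable in [6] is $D=C-\varepsilon I$. This translation has no effect on the algorithm.

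We use $p$ and the probability vector $q=\Delta p$ interchangeably, and set
$$m=\sum_nq_nx_n,\qquad e=m-\mu,\qquad d_n=\|x_n-\mu\|_C^2,$$
$$\Gamma=\frac12\sum_{n,l}q_nq_l(x_n-x_l)(x_n-x_l)^\top,\qquad S=\sum_nq_n(x_n-\mu)(x_n-\mu)^\top=\Gamma+ee^\top. \tag{2.1}$$
Thus $\operatorname{tr}(CS)=\sum_nq_nd_n$. Up to an additive constant, $(2\Delta/\lambda)F$ equals
$$f=J(a,b,q)+2\sum_nq_n\log q_n+\operatorname{tr}(CS)-\log|C|,\qquad J(a,b,q)=\frac\Delta\lambda R(a,b,q/\Delta).$$

**Definition 1 (Problem on a flat)** A *flat* is the affine hull $L$ of a nonempty set of sample points. Let $V$ be its direction and let $\mathscr I=\{n\mid x_n\in L\}$. The fitting problem on $L$ has the cost
$$f_L(a,b,q,\mu,A)=J(a,b,q)+\sum_{n\in\mathscr I}q_n\big(2\log q_n+\|x_n-\mu\|_A^2\big)-\log|A|,$$
where $(a,b)\in\mathscr A\times\mathscr B$, $q$ is a probability vector supported in $\mathscr I$, $\mu\in L$, and $A\succeq\varepsilon I$ is a symmetric operator on $V$. If $V=\{0\}$, then $|A|=1$.

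The function $f_L$ is convex in each of its five arguments, and $f_L=f$ when $L=\mathbb R^Q$.

**Remark 1** If $q_n=1$, $\mu=x_n$ and $C=\sigma I$, then $f=J-Q\log\sigma$. Hence $\inf F=-\infty$. The global lower bound stated in [6, (4.10), (4.13)] uses $-\log|C|\ge-Q\log\varepsilon$, whereas the reverse inequality holds. This does not invalidate [6, Theorem 4.1], whose boundedness assumption supplies a lower bound along the iterates.

## 3 FIGARO Minimization Algorithm

### 3.1 The Algorithm

Fix positive step sizes $\gamma_a,\gamma_b,\gamma_p,\gamma_\mu,\gamma_D$ and a point $t^{(0)}\in\mathscr D$. We write $t=(a,b,p,\mu,C)$ for the iterate $t^{(i)}$, and mark quantities evaluated at $t^{(i+1)}$ with a superscript $+$. With $\operatorname{prox}_\phi(x)=\operatorname{argmin}_z\phi(z)+\frac12\|z-x\|^2$, where the Frobenius norm is used for matrices, one iteration reads
$$\begin{aligned}
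a^+&=\operatorname{prox}_{\gamma_aF(\cdot,b,p,\mu,C)}(a),\\
b^+&=\operatorname{prox}_{\gamma_bF(a^+,\cdot,p,\mu,C)}(b),\\
p^+&=\operatorname{prox}_{\gamma_pF(a^+,b^+,\cdot,\mu,C)}(p),\\
\mu^+&=\operatorname{prox}_{\gamma_\mu F(a^+,b^+,p^+,\cdot,C)}(\mu),\\
C^+&=\operatorname{prox}_{\gamma_DF(a^+,b^+,p^+,\mu^+,\cdot)}(C).
\end{aligned}$$
In [6], $p^{(0)}$ may have negative entries. In that case $t^{(1)}\in\mathscr D$, and our results apply after a shift of the index.

These are proximal steps on $f$ in the variables $(a,b,q,\mu,C)$, with respective step sizes
$$\frac{\gamma_a\lambda}{2\Delta},\qquad \frac{\gamma_b\lambda}{2\Delta},\qquad \kappa_q=\frac{\gamma_p\lambda\Delta}{2},\qquad \frac\theta2=\frac{\gamma_\mu\lambda}{2\Delta},\qquad \kappa=\frac{\gamma_D\lambda}{2\Delta}.$$

### 3.2 Properties of the Proximal Steps

Let $\rho_0=\max_{n,l}\|x_n-x_l\|$. Choose any numbers $\rho\ge1$, $H$ and $\Lambda$ such that
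$$\rho\ge\rho_0+\max\Big(\|e^{(0)}\|,\frac{\rho_0}{\theta\varepsilon}\Big),\qquad H\ge J^{(0)}+\operatorname{tr}(C^{(0)}S^{(0)}),\qquad \Lambda\ge\frac2{\kappa_q}+2\max|\partial_{q_n}J|, \tag{3.1}$$
where the last maximum is over $n$ and all feasible $(a,b,q)$. Set $\beta=\kappa(\rho^2+\sqrt Q/\varepsilon)$.

**Proposition 1** *The following properties hold at every iteration.*

*(i) The entries of $q^+$ are positive and, for all $n,k$,*
$$q_n^+\le q_k^+\exp\big((\Lambda+d_k-d_n)/2\big). \tag{3.2}$$

*(ii) We have $\|e\|\le\rho$, $\|x_n-\mu\|\le\rho$ for all $n$, and*
$$\mu^+-\mu=\theta Ce^+. \tag{3.3}$$

*(iii) There exists $Z\succeq0$ such that*
$$C^+-C=\kappa\big((C^+)^{-1}-S^++Z\big),\qquad Z(C^+-\varepsilon I)=0. \tag{3.4}$$
*Moreover, $\langle Z,C^+-C\rangle\le0$, $\|C^+-C\|_{\rm F}\le\beta$, and $\|C^+\|^2\le\|C\|^2+2\kappa$.*

*Proof* (i) Positivity follows from the infinite slope of the entropy at $0$. The optimality condition then states that
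$$2\log q_n^++d_n+\partial_{q_n}J(a^+,b^+,q^+)+(q_n^+-q_n)/\kappa_q\quad\text{does not depend on }n, \tag{3.5}$$
which gives (3.2).

(ii) Equation (3.3) is the optimality condition for $\mu^+$. It can be written as
$$e^+=(I+\theta C)^{-1}(m^+-\mu). \tag{3.6}$$
Thus $\|e^+\|\le(\|e\|+\rho_0)/(1+\theta\varepsilon)$, and $\|e\|\le\rho-\rho_0$ by induction.

(iii) Equation (3.4) is the optimality condition for $C^+$, and $\langle Z,C^+-C\rangle=\langle Z,\varepsilon I-C\rangle\le0$. Convexity of $-\log|\cdot|$ gives $\langle(C^+)^{-1}-C^{-1},C^+-C\rangle\le0$. Therefore
$$\|C^+-C\|_{\rm F}^2\le\kappa\langle C^{-1}-S^+,C^+-C\rangle\le\beta\|C^+-C\|_{\rm F}.$$
If $\|C^+\|>\|C\|$, a leading eigenvector of $C^+$ lies in $\ker Z$. Testing (3.4) on it gives $\|C^+\|-\|C\|\le\kappa/\|C^+\|$, and the last bound follows. □

## 4 Convergence Analysis

We first construct the Lyapunov function. We then identify the limit flat, and show that the motion along it is a small perturbation of FIGARO applied to $f_L$. The letters $c,c'$ denote positive constants independent of $i$, whose values may change from line to line.

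### 4.1 Preliminaries

**Definition 2** A sequence $(s^{(i)})$ has *finite length* if $\sum_i\|s^{(i+1)}-s^{(i)}\|<\infty$. It is *negligible* if $\|s^{(i)}\|=O(\exp(-c\sqrt i))$ for some $c>0$.

Let $\mathscr X$ be a compact convex semialgebraic set, with normal cone $N_{\mathscr X}$, and let $\phi$ be real analytic near $\mathscr X$. A point $\bar s\in\mathscr X$ is *critical* if $0\in\nabla\phi(\bar s)+N_{\mathscr X}(\bar s)$. The function equal to $\phi$ on $\mathscr X$ and to $+\infty$ elsewhere is subanalytic and continuous on its closed domain. By [5, Theorem 3.1], for each critical point $\bar s$ there are $\vartheta\in[0,1)$ and $c>0$ such that
$$|\phi(s)-\phi(\bar s)|^\vartheta\le c\operatorname{dist}\big(0,\nabla\phi(s)+N_{\mathscr X}(s)\big)\quad\text{for all }s\in\mathscr X\text{ near }\bar s, \tag{4.1}$$
with the convention $0^0=0$.

The next lemma is a version of the known convergence argument for inexact descent methods [3,7,10,11]. We include a proof in the form needed here.

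**Lemma 1** *Let $(s^{(i)})$ be a sequence in $\mathscr X$ and let $(\nu_i)$ be negligible. Suppose that, for large $i$,*
$$\begin{aligned}
\phi(s^{(i+1)})+c\|s^{(i+1)}-s^{(i)}\|^2&\le\phi(s^{(i)})+\nu_i,\\
\operatorname{dist}\big(0,\nabla\phi(s^{(i+1)})+N_{\mathscr X}(s^{(i+1)})\big)&\le c'\|s^{(i+1)}-s^{(i)}\|+\nu_i.
\end{aligned} \tag{4.2}$$
*Then $(s^{(i)})$ has finite length and converges to a critical point, at rate $O(i^{-\alpha})$ for some $\alpha>0$.*

*Proof* The sequence $\phi(s^{(i)})+i^{-2}$ is eventually strictly decreasing. Let $\widehat\phi$ be its limit, and put
$$Y_i=\phi(s^{(i)})+i^{-2}-\widehat\phi,\qquad \xi_i=\|s^{(i+1)}-s^{(i)}\|+(i+1)^{-3/2}.$$
For large $i$, we have $Y_i>0$ and $Y_i-Y_{i+1}\ge c\xi_i^2$. Hence $\xi_i\to0$, and every cluster point is critical with value $\widehat\phi$.

Cover the cluster set by finitely many neighborhoods on which (4.1) holds, and increase the exponents to a common $\vartheta\in[3/4,1)$. Since $2\vartheta\ge3/2$, we obtain $Y_{i+1}^\vartheta\le c'\xi_i$ for large $i$. By concavity,
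$$Y_i^{1-\vartheta}-Y_{i+1}^{1-\vartheta}\ge(1-\vartheta)Y_i^{-\vartheta}(Y_i-Y_{i+1})\ge c\,\xi_i^2/\xi_{i-1}.$$
Thus $2\xi_i\le\xi_{i-1}+c'(Y_i^{1-\vartheta}-Y_{i+1}^{1-\vartheta})$, and summation gives
$$\sum_{j\ge i}\xi_j\le\xi_{i-1}+c'Y_i^{1-\vartheta}=O\big(Y_{i-1}^{1/2}+Y_i^{1-\vartheta}\big).$$
Finally, summing $Y_j-Y_{j+1}\ge cY_{j+1}^{2\vartheta}$ and using monotonicity gives $Y_i^{2\vartheta}=O(1/i)$. □

### 4.2 A Lyapunov Function Bounded from Below

Let $G\ge1$ be such that, for every set $\mathscr J$ of indices, every $w\in\operatorname{span}\{x_n-x_l\mid n,l\in\mathscr J\}$ can be written as
$$w=\sum_{n,l\in\mathscr J}c_{nl}(x_n-x_l)\quad\text{with}\quad\sum_{n,l}|c_{nl}|\le G\|w\|. \tag{4.3}$$
Such a constant is obtained by choosing a basis of differences in each of these finitely many spaces. Define
$$\chi=\rho^2(1+\beta+2/\theta)^2,\qquad U=H+\Lambda+4\log N+Q(4+|\log\varepsilon|)+\beta\rho^2,$$
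$$\omega(\sigma)=4G^2\big(U+(Q+4)\log\sigma\big)\qquad(\sigma\ge1).$$
The *threshold* $K$ is the smallest positive integer satisfying
$$K\ge\varepsilon+4\beta+\big(16Q\chi\,\omega(4K)\big)^2. \tag{4.4}$$
It exists because $\omega$ grows logarithmically. We also set
$$M=H+2\log N+Q\big(4+\log(K/\varepsilon)\big), \tag{4.5}$$
so that $M\le\omega(K)/4$.

The following estimate is the key step. It expresses that an eigenvector with a large eigenvalue is almost orthogonal to the flat carrying most of the mass.

**Lemma 2** *Suppose that $\operatorname{tr}(CS)\le M$ at some iteration. Let $v$ be a unit eigenvector of $C^+$ with eigenvalue $\sigma>K$, and set*
$$\zeta=(K/\sigma)^{1/4},\qquad\eta=\sqrt{\omega(\sigma)/\sigma}.$$
*Then $\eta\le\zeta/(16Q\chi)$ and*
$$v^\top S^+v\le\eta\|S^+v\|+\frac{\zeta}{8Q\sigma}. \tag{4.6}$$

*Proof* The function $\sigma\mapsto\omega(\sigma)/\sqrt\sigma$ decreases on $[\exp(2),+\infty)$, an interval containing $K$. Hence $\eta^2\le\zeta^2\omega(K)/K$, and the first claim follows from (4.4).

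Let $\ell=M+\Lambda+2\log N+4\log\sigma$ and $\mathscr J=\{n\mid d_n\le\ell\}$. Some index $k$ satisfies $d_k\le M$, so (3.2) gives
$$\sum_{n\notin\mathscr J}q_n^+\le\sigma^{-2}.$$
Let $\Gamma'$ be the part of the double sum defining $\Gamma^+$ in which both indices belong to $\mathscr J$. Then $\|\Gamma^+-\Gamma'\|\le\rho^2\sigma^{-2}$.

For $n,l\in\mathscr J$, we have $\|x_n-x_l\|_{C^+}^2\le4\ell+\beta\rho^2\le\omega(\sigma)/G^2$. Applying (4.3) to $w=\Gamma'v$ gives
$$\sqrt\sigma\,|v^\top w|\le\|w\|_{C^+}\le\sqrt{\omega(\sigma)}\,\|w\|,$$
that is, $v^\top\Gamma'v\le\eta\|\Gamma'v\|$.

Next, by (3.3),
$$\sigma|v^\top e^+|\le\|C^+e^+\|\le\|\mu^+-\mu\|/\theta+\beta\rho\le\rho(2/\theta+\beta).$$
The remainder $\Omega=S^+-\Gamma'=(\Gamma^+-\Gamma')+e^+(e^+)^\top$ therefore satisfies $\|\Omega v\|\le\chi/\sigma$ and $v^\top\Omega v\le\chi/\sigma^2$. Since $1/\sigma\le\eta$,
$$v^\top S^+v\le\eta\|S^+v\|+\frac{\eta\chi}\sigma+\frac\chi{\sigma^2}\le\eta\|S^+v\|+\frac{2\eta\chi}\sigma.$$
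The first claim now gives (4.6). □

We replace the logarithm in the cost by a function that is bounded from below:
$$\psi(\sigma)=\begin{cases}4+\log(K/\sigma),&0<\sigma\le K,\\ 4(K/\sigma)^{1/4},&\sigma>K.\end{cases}$$
This function is positive, decreasing, convex and continuously differentiable. Define
$$\widetilde f=J+2\sum_nq_n\log(Nq_n)+\operatorname{tr}(CS)+\operatorname{tr}\psi(C).$$
All four terms are nonnegative, and $\widetilde f(t^{(0)})\le M$. The function $\widetilde f$ is used only in the analysis.

**Lemma 3** *At any iteration, let $X=(C^+-C)/\kappa$, and let $(v_j)$ be an orthonormal eigenbasis of $C^+$ with eigenvalues $\sigma_j=\sigma_j(C^+)$. Then*
$$\begin{aligned}
\widetilde f(t)-\widetilde f(t^+)\ge{}&\frac{\|q^+-q\|^2}{2\kappa_q}+\frac{\|\mu^+-\mu\|^2}{\theta}+\kappa\sum_{\sigma_j\le K}\|Xv_j\|^2\\
&+\frac\kappa2\sum_{\sigma_j>K}\big(\|S^+v_j\|^2+K^{1/4}\sigma_j^{-9/4}\big).
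\end{aligned} \tag{4.7}$$
*In particular, $J+\operatorname{tr}(CS)\le M$ at every iterate, and the sum of the right-hand sides of (4.7) over all iterations is at most $M$.*

*Proof* By induction, we may assume that $\widetilde f(t)\le M$, so that Lemma 2 applies. The difference $\widetilde f-f$ depends on $C$ only. The first four proximal steps thus decrease $\widetilde f$ by at least the first two terms of (4.7).

The function $\operatorname{tr}\psi$ is convex on positive definite matrices, with gradient $\psi'(C)$ [9]. As $\langle Z,X\rangle\le0$, the last step decreases $\widetilde f$ by at least
$$\kappa\big\langle-\psi'(C^+)-S^++Z,\,X\big\rangle=\kappa\sum_jT_j,\qquad T_j=\big\langle(-\psi'(C^+)-S^++Z)v_j,\,Xv_j\big\rangle.$$
If $\sigma_j\le K$, then $T_j=\|Xv_j\|^2$ by (3.4).

Otherwise $Zv_j=0$. Drop the index $j$, use the notation of Lemma 2, and put $u=\|S^+v\|$. Since $-\psi'(\sigma)=\zeta/\sigma$,
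$$\begin{aligned}
T&=\frac\zeta{\sigma^2}-\frac{1+\zeta}\sigma\,v^\top S^+v+u^2
\ \ge\ \frac{3\zeta}{4\sigma^2}-\frac{2\eta u}\sigma+u^2\\
&\ge\frac{u^2}2+\frac{3\zeta/4-2\eta^2}{\sigma^2}\ \ge\ \frac{u^2}2+\frac\zeta{2\sigma^2}.
\end{aligned}$$
This proves (4.7) and completes the induction. □

**Lemma 4** *For each $j$, either $\sigma_j(C^{(i)})\le K$ for all large $i$, or $\sigma_j(C^{(i)})\to+\infty$. The second case occurs if and only if $\sigma_j(C^{(i)})\ge4K$ for some $i$.*

*Proof* By Lemma 3, for each $K'>K$ there are only finitely many $i$ with $\sigma_j(C^{(i)})\in(K,K']$. Successive values differ by at most $\beta$, which proves the alternative.

We next bound the possible decrease of a large eigenvalue. Use the notation of Lemma 3, and suppose that $\sigma=\sigma_j(C^+)\ge2K$. Let $\mathscr K=\{k\ge j\mid\sigma_k>\sigma/2\}$. Decompose a unit vector $w\in\operatorname{span}(v_j,\dots,v_Q)$ orthogonally as $w'+w''$, where $w'$ is its projection onto the span of $(v_k)_{k\in\mathscr K}$. By (3.4) and $0\preceq S^+\preceq\rho^2I$,
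$$w^\top Cw\le\sigma-\frac\sigma2\|w''\|^2-\frac\kappa\sigma+2\kappa\,w'^\top S^+w'+2\kappa\rho^2\|w''\|^2.$$
We have $2\kappa\rho^2\le2\beta\le\sigma/2$ and $w'^\top S^+w'\le\sum_{k\in\mathscr K}v_k^\top S^+v_k$. The Courant-Fischer formula yields
$$\sigma_j(C)-\sigma\le-\frac\kappa\sigma+2\kappa\sum_{k\in\mathscr K}v_k^\top S^+v_k.$$
For $k\in\mathscr K$, we have $\sigma_k>K$ and $\sigma\,\omega(\sigma_k)/\sigma_k\le2\omega(\sigma)$. Inequality (4.6) and the bound $z\le1/(4Q\sigma)+Q\sigma z^2$ then give
$$v_k^\top S^+v_k\le\frac1{2Q\sigma}+2Q\omega(\sigma)\|S^+v_k\|^2.$$
Consequently,
$$\sigma_j(C)-\sigma_j(C^+)\le4Q\kappa\,\omega(\sigma)\sum_{\sigma_k>K}\|S^+v_k\|^2. \tag{4.8}$$

Suppose that $\sigma_j(C^{(i)})$ is at least $4K$ at some index and at most $3K$ at a later one. Choose $i_0<i_1$ with these respective properties, such that all intermediate values lie in $(3K,4K)$. Then $\sigma_j(C^{(i)})\in[2K,4K]$ for $i_0<i\le i_1$. Summing (4.8) and using Lemma 3 gives
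$$K\le8Q\,\omega(4K)M\le2Q\,\omega(4K)^2,$$
which contradicts (4.4). An eigenvalue that reaches $4K$ thus stays above $3K$, and so tends to infinity. The converse is immediate. □

### 4.3 Identification of the Limit Flat

Let $r$ be the number of eigenvalues that tend to infinity.

**Lemma 5** *There is a flat $L$ of dimension $Q-r$, with direction $V$ and index set $\mathscr I$, such that:*

*(i) the restrictions to $V$ of the quadratic forms $\|\cdot\|^2_{C^{(i)}}$ are bounded;*

*(ii) for $n\in\mathscr I$, the sequence $(d_n^{(i)})$ is bounded and $\inf_{i\ge1}q_n^{(i)}>0$.*

*Proof* Lemma 3 gives $q^+-q\to0$ and $\mu^+-\mu\to0$, hence $e\to0$ by (3.3). It also gives $X\to0$: for the diverging eigenvalues, use $\|Xv_j\|\le\|S^+v_j\|+1/\sigma_j$. By (2.1) and (3.4),
$$\Gamma^{(i)}\succeq(C^{(i)})^{-1}-o(1)I.$$
Let $q^*$ be a cluster point of $(q^{(i)})$, with covariance matrix $\Gamma^*$. Eventually $(C^{(i)})^{-1}$ has $Q-r$ eigenvalues at least $1/K$, so $\operatorname{rank}\Gamma^*\ge Q-r$. The bound $\operatorname{tr}(C^{(i)}\Gamma^{(i)})\le M$ shows that $\Gamma^{(i)}$ tends to zero on the $r$ leading eigenvectors of $C^{(i)}$, which gives the opposite inequality. The support of $q^*$ therefore spans a flat $L(q^*)$ of dimension $Q-r$.

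The support of any cluster point close to $q^*$ contains that of $q^*$. By equality of dimensions, it spans the same flat. The cluster set of a bounded sequence with vanishing increments is connected, so $L(q^*)=L$ does not depend on $q^*$.

Along a subsequence converging to $q^*$, the numbers $d_n^{(i)}\le M/q_n^{(i)}$ are bounded for $n$ in the support of $q^*$. These points affinely span $L$, so the quadratic forms on $V$ and all the $d_n^{(i)}$ with $n\in\mathscr I$ are bounded along this subsequence. Every subsequence has a further subsequence of this type, which proves boundedness along the whole sequence. Finally, (3.2) gives $q_n^+\ge N^{-1}\exp(-(\Lambda+d_n)/2)$. □

The algorithm commutes with rigid motions. We may thus assume that $L=V=\mathbb R^{Q-r}\times\{0\}$ and that the origin is a sample point. Let $P$ be the orthogonal projector onto $V^\perp$. We use subscripts $1,2$ for the blocks associated with $V,V^\perp$, and write
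$$C=\begin{pmatrix}A&B\\B^\top&E\end{pmatrix}.$$
Blocks of dimension zero are omitted.

**Lemma 6** *Suppose that $r\ge1$. The sequences $(q_n^{(i)})$ for $n\notin\mathscr I$, $(\mu_2^{(i)})$ and $(B^{(i)})$ are negligible. The sequence $E^{(i)}-\sqrt{2\kappa i}\,I$ has finite length and is $O(i^{-1/2}\log i)$.*

*Proof* *Step 1: order of growth of $E$.* Let $\tau_i$ be the smallest eigenvalue of $E^{(i)}$. If $(\tau_i)$ had a bounded subsequence, Lemma 5(i) would bound $C^{(i)}$ on subspaces of dimension $Q-r+1$ along it. This is impossible since $\sigma_r(C^{(i)})\to\infty$. Hence $\tau_i\to\infty$.

By Lemma 5, $\|\mu\|_C$ and $\|A\|$ are bounded. For $n\notin\mathscr I$, it follows that
$$\sqrt{d_n}\ge\|Px_n\|_C-O(1)\ge c\sqrt{\tau_i}-O(1).$$
Using (3.2) with $k\in\mathscr I$, and then (2.1), we get
$$\sum_{n\notin\mathscr I}q_n^++\|m_2^+\|+\|\Gamma_{12}^+\|+\|\Gamma_{22}^+\|=O(\exp(-c\tau_i)). \tag{4.9}$$
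By (3.3), $\|e^+\|_C^2=\langle e^+,\mu^+-\mu\rangle/\theta\to0$. Therefore
$$\sqrt{\tau_i}\,\|e_2^+\|\le\|e^+\|_C+\|A\|^{1/2}\|e_1^+\|\to0,$$
and $\|S_{22}^+\|=o(1/\tau_i)$.

Put $W=(C^+)^{-1}$. The Schur complement formula gives $W_{22}\succeq(E^+)^{-1}$. Testing the $(2,2)$ block of (3.4) on an eigenvector of $E^+$ for $\tau_{i+1}$ yields
$$\tau_{i+1}\ge\tau_i+\kappa/\tau_{i+1}-o(1/\tau_i).$$
Since $|\tau_{i+1}-\tau_i|\le\beta$, we deduce that $\tau_{i+1}^2\ge\tau_i^2+2\kappa-o(1)$. Together with Proposition 1(iii), this shows that all eigenvalues of $E^{(i)}$ eventually lie between $c\sqrt i$ and $c'\sqrt i$. The quantities in (4.9) are thus negligible.

*Step 2: decay of $\mu_2$ and $B$.* Below, $\nu_i$ denotes a negligible term that may change from line to line. The second block of (3.3) reads
$$(I+\theta E)\mu_2^+=\mu_2+\theta B^\top e_1^++\theta Em_2^+.$$
Since $e^+\to0$,
$$\|\mu_2^+\|\le O(i^{-1/2})\|\mu_2\|+o(i^{-1/2})\|B\|_{\rm F}+\nu_i. \tag{4.10}$$
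The $(1,2)$ blocks of $WC^+=I$ and $Z(C^+-\varepsilon I)=0$ give
$$W_{12}=-W_{11}B^+(E^+)^{-1},\qquad Z_{12}=-Z_{11}B^+(E^+-\varepsilon I)^{-1}. \tag{4.11}$$
As $W_{11}\succeq(A^+)^{-1}\succeq cI$ and $Z_{11}\succeq0$,
$$\langle W_{12},B^+\rangle\le-c\,i^{-1/2}\|B^+\|_{\rm F}^2,\qquad\langle Z_{12},B^+\rangle\le0.$$
Moreover, $\|S_{12}^+\|_{\rm F}\le\rho\|\mu_2^+\|+\nu_i$. Taking the inner product of the $(1,2)$ block of (3.4) with $B^+$, we obtain
$$(1+c\,i^{-1/2})\|B^+\|_{\rm F}\le\|B\|_{\rm F}+\kappa\rho\|\mu_2^+\|+\nu_i. \tag{4.12}$$
By (4.10) and (4.12), the quantity $z_i=\|B^{(i)}\|_{\rm F}+\|\mu_2^{(i)}\|$ satisfies $z_{i+1}\le(1-c\,i^{-1/2})z_i+\nu_i$ for large $i$. For small $c'>0$, the increments of $z_i\exp(c'\sqrt i)$ are then bounded above by a summable sequence. Hence $(z_i)$ is negligible.

*Step 3: expansion of $E$.* The matrices $Z$ are bounded by (3.4), and $Z_{22}=-Z_{21}B^+(E^+-\varepsilon I)^{-1}$. By Step 2, the matrices $Z_{22}$, $S_{22}^+$ and $W_{22}-(E^+)^{-1}$ are negligible. Therefore
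$$E^+-\kappa(E^+)^{-1}=E+\nu_i. \tag{4.13}$$
The map $x\mapsto x-\kappa/x$ is increasing on $(0,+\infty)$. By Weyl's inequality, each ordered eigenvalue $\varsigma_i$ of $E^{(i)}$ satisfies $\varsigma_{i+1}-\kappa/\varsigma_{i+1}=\varsigma_i+\nu_i$. Squaring gives $\varsigma_{i+1}^2=\varsigma_i^2+2\kappa+O(1/i)$. Thus $\varsigma_i^2=2\kappa i+O(\log i)$, and
$$E^{(i)}=\sqrt{2\kappa i}\,I+O(i^{-1/2}\log i).$$
Inserting this in the term $\kappa(E^+)^{-1}$ of (4.13) shows that the increments of $E^{(i)}-\sqrt{2\kappa i}\,I$ are $O(i^{-3/2}\log i)$, which is summable. □

### 4.4 Convergence Theorem

We can now state the main result. Recall that $2\kappa=\gamma_D\lambda/\Delta$, and that $K$ and $M$ are defined in (4.4) and (4.5).

**Theorem 4.1** *Let $(t^{(i)})$ be generated by FIGARO from any $t^{(0)}\in\mathscr D$, with arbitrary data and positive parameters. There exists a flat $L$, with direction $V$, codimension $r$, and orthogonal projector $P$ onto $V^\perp$, such that the following statements hold.*

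*(i) The sequence*
$$\big(a^{(i)},\,b^{(i)},\,p^{(i)},\,\mu^{(i)},\,C^{(i)}-\sqrt{2\kappa i}\,P\big)$$
*has finite length. It converges to a point $(\widehat a,\widehat b,\widehat p,\widehat\mu,\widehat C)$ with $\widehat CP=0$, at rate $O(i^{-\alpha})$ for some $\alpha>0$ depending on the run. The sequence $(C^{(i)})^{-1}$ has finite length and converges to the pseudo-inverse of $\widehat C$.*

*(ii) We have $\widehat\mu\in L$, and $\widehat p_n>0$ if and only if $x_n\in L$. The point $(\widehat a,\widehat b,\Delta\widehat p,\widehat\mu,\widehat C|_V)$ minimizes $f_L$ with respect to each argument when the other four are fixed. Moreover,*
$$R(\widehat a,\widehat b,\widehat p)\le\lambda M/\Delta. \tag{4.14}$$

*(iii) The sequence $F(t^{(i)})+\dfrac{\lambda r}{4\Delta}\log i$ has a finite limit.*

*(iv) We have $r=\max_i\#\{j\mid\sigma_j(C^{(i)})\ge4K\}$. In particular, $(C^{(i)})$ is bounded if and only if $\|C^{(i)}\|<4K$ for all $i$.*

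*Proof* Let $L$ be given by Lemma 5. Statement (iv) follows from Lemma 4.

*Step 1: reduced iterates.* For large $i$, define
$$s^{(i)}=(a,b,\widetilde q,\mu_1,\widetilde A),\qquad \widetilde q=\frac{(q_n)_{n\in\mathscr I}}{\sum_{n\in\mathscr I}q_n},\qquad\widetilde A=A-B(E-\varepsilon I)^{-1}B^\top.$$
When $r=0$, this is simply $(a,b,q,\mu,C)$. The matrix $\widetilde A-\varepsilon I$ is a Schur complement of $C-\varepsilon I$, so $s^{(i)}$ is feasible for $f_L$. By Lemma 6, $\widetilde A-A$ and $\widetilde q_n-q_n$, for $n\in\mathscr I$, are negligible.

By Lemma 5, the sequence $(s^{(i)})$ lies in a compact convex semialgebraic product set $\mathscr X=\mathscr X_1\times\dots\times\mathscr X_5$. This set is obtained from the domain of $f_L$ by adding a positive lower bound on the entries of $\widetilde q$ and upper bounds on $\|\mu_1\|$ and $\|\widetilde A\|$. We choose these bounds to be inactive on the closure of the sequence. The function $\phi=f_L$ is real analytic near $\mathscr X$.

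*Step 2: approximate optimality conditions.* Let $s^{(i,k)}\in\mathscr X$ have its first $k$ blocks taken from $s^{(i+1)}$ and the others from $s^{(i)}$. Let $\kappa_1,\dots,\kappa_5$ be the step sizes listed at the end of Section 3.1. We claim that, for $k=1,\dots,5$,
$$\frac{s_k^{(i)}-s_k^{(i+1)}}{\kappa_k}-\nabla_k\phi(s^{(i,k)})+\nu_{i,k}\in N_{\mathscr X_k}(s_k^{(i+1)}), \tag{4.15}$$
where $(\nu_{i,k})_i$ is negligible.

For $k=1,2$, this follows from the exact optimality conditions, since $J$ is a polynomial.

For $k=3$, restrict (3.5) to $\mathscr I$. The entries $q_n^+$ are bounded away from zero there, and constant vectors are normal to the simplex. Moreover, $d_n$ differs negligibly from its counterpart in $f_L$, because $B$ and $\mu_2$ are negligible and $\|E\|=O(\sqrt i)$.

For $k=4$, the first block of (3.3) is $\mu_1^+-\mu_1=\theta(Ae_1^++Be_2^+)$. The last term is negligible, and $m_1^+$ differs negligibly from the mean of $\widetilde q^+$.

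For $k=5$, the $(1,1)$ block of (3.4) is
$$(A-A^+)/\kappa-(S_{11}^+-W_{11})=-Z_{11},\qquad W=(C^+)^{-1},$$
and $S_{11}^+-W_{11}$ differs negligibly from $\nabla_5\phi(s^{(i+1)})$. The $(1,1)$ block of $Z(C^+-\varepsilon I)=0$, combined with (4.11), gives exactly $Z_{11}(\widetilde A^+-\varepsilon I)=0$. Since $Z_{11}\succeq0$, the matrix $-Z_{11}$ belongs to $N_{\mathscr X_5}(\widetilde A^+)$. This proves (4.15).

*Step 3: convergence.* Convexity in block $k$ and (4.15) give
$$\phi(s^{(i,k-1)})-\phi(s^{(i,k)})\ge\frac{\|s_k^{(i+1)}-s_k^{(i)}\|^2}{\kappa_k}-\|\nu_{i,k}\|\operatorname{diam}\mathscr X.$$
Summing over $k$ gives the first inequality of (4.2). The second follows from (4.15), as $\nabla\phi$ is Lipschitz continuous on $\mathscr X$. By Lemma 1, $(s^{(i)})$ has finite length and converges at a polynomial rate to a critical point $\widehat s$. With Lemma 6, this proves the first part of (i).

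The matrix $(C^{(i)})^{-1}$ differs negligibly from the block diagonal matrix with blocks $(A^{(i)})^{-1}$ and $(E^{(i)})^{-1}$. The first block has finite length because $A^{(i)}\succeq\varepsilon I$. The second tends to zero, with increments $O(i^{-3/2})$ by (4.13). This completes (i).

The added constraints are inactive at $\widehat s$. Criticality and blockwise convexity therefore give the minimality in (ii). Lemmas 5 and 6 identify the support of $\widehat p$ and show that $\widehat\mu\in L$. The bound $J\le M$ of Lemma 3 gives (4.14).

Finally, $|C|=|E|\,|A-BE^{-1}B^\top|$, so
$$f(t^{(i)})=f_L(s^{(i)})-\log|E^{(i)}|+o(1)=f_L(\widehat s)-\frac r2\log(2\kappa i)+o(1).$$
Multiplication by $\lambda/(2\Delta)$ gives (iii). □

**Remark 2** When $(C^{(i)})$ is bounded, $P=0$ and we recover [6, Theorem 4.1], together with a rate. Statement (iv) certifies every collapse after finitely many iterations. The threshold $K$ is large, and we have not tried to optimize it.

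## 5 Application to the Occurrence of Collapse

We will use the following observation. For fixed sample points and $\varepsilon$, if $U$, $\beta$ and $\chi$ are polynomially bounded in a large parameter, then so is $K$, by (4.4).

In particular, let $\lambda\to0$ with $y$ and the other parameters fixed. Consider initial points with $R(a^{(0)},b^{(0)},p^{(0)})\le R_0$ and with given bounds on $\operatorname{tr}(C^{(0)}S^{(0)})$ and $\|e^{(0)}\|$. In (3.1), we may take $H=\Delta R_0/\lambda+O(1)$ and $\rho,\Lambda=O(1/\lambda)$, with the same values for all these points. Then $\log K=O(\log(1/\lambda))$, and
$$\lambda M/\Delta=R_0+O\big(\lambda\log(1/\lambda)\big). \tag{5.1}$$

### 5.1 A Sufficient Condition for Boundedness

Let $R_*$ be the minimum of $R(a,b,p)$ over the feasible triples for which $\{x_n\mid p_n>0\}$ lies in an affine hyperplane.

**Corollary 1** *If $\lambda M/\Delta<R_*$, then $(t^{(i)})$ has finite length and converges to a blockwise minimizer of $F$. If $R(a^{(0)},b^{(0)},p^{(0)})<R_*$, this conclusion holds for all sufficiently small $\lambda$, the data, the initial point and the other parameters being fixed.*

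*Proof* If $r\ge1$, then $\widehat p$ is supported in a hyperplane, which contradicts (4.14). The second claim follows from (5.1). □

### 5.2 Collapse from Open Sets of Initial Points

**Corollary 2** *(i) For all data and positive parameters, there is a nonempty relatively open subset of $\mathscr D$ from which the limit flat is a single point.*

*(ii) Suppose that $\mathscr B\subset[0,+\infty)$ and $\mathscr B\ne\{0\}$. Let $L_0$ be any flat that misses at least one sample point. There is a vector $y$ such that, for all sufficiently small $\lambda$, the limit flat equals $L_0$ from a nonempty relatively open subset of $\mathscr D$.*

*Proof* (i) Since $J$ is bounded, a common threshold $K$ can be chosen for all initial points with $\operatorname{tr}(CS)<1$ and $\|e\|<1$. Add the open condition $\sigma_Q(C)>4K$. The resulting set contains the points with $q_n=1$, $\mu=x_n$ and $C=5KI$. On this set, $r=Q$ by Theorem 4.1(iv).

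(ii) Let $r_0\ge1$ be the codimension of $L_0$, and let $P_0$ be the projector onto its normal space. Let $\bar p$ be the feasible vector that is uniform on the sample points of $L_0$ and zero elsewhere. Set $y=\bar a\mathbf 1+\bar b\bar p$, with $\bar a\in\mathscr A$ and $0<\bar b\in\mathscr B$.

Let $R_1$ be the minimum of $R$ over the feasible triples with $p_n=0$ for some $x_n\in L_0$. Then $R_1>0$. Indeed, an exact fit would give, for any $x_l\notin L_0$, the contradiction $a=y_n>y_l=a+bp_l\ge a$.

Consider initial points satisfying
$$R<R_1/2,\qquad\operatorname{tr}(CS)<\varepsilon\rho_0^2+1,\qquad\|e\|<1,$$
and choose common constants $K,M$ for them as in (5.1). For small $\lambda$, we have $\lambda M/\Delta<R_1$, so $L\supset L_0$ by Theorem 4.1(ii). Under the further open condition $\sigma_{r_0}(C)>4K$, we have $r\ge r_0$, hence $L=L_0$. All these conditions hold at $(\bar a,\bar b,\bar p,\bar m,\varepsilon I+5KP_0)$, where $\bar m=\Delta\sum_n\bar p_nx_n$. □

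### 5.3 Collapse Caused by One Bright Voxel

The preceding examples start from a large precision matrix. The next result shows that this is not necessary.

**Proposition 2** *Suppose that $b_{\max}=\max\mathscr B>0$. Fix the parameters, a point $t^{(0)}\in\mathscr D$, an index $k$ with $p_k^{(0)}>0$, and all entries of $y$ except $y_k=h$. For all sufficiently large $h$, the limit flat is a single point.*

*Proof* In this proof, implied constants are independent of $h$ and $i$. Put
$$\delta=\exp\big(-b_{\max}h/(2\lambda)\big),\qquad\varrho=(1+\theta\varepsilon)^{-1}.$$
We show by induction that, for large $h$, we have $1-q_k^{(i)}\le\delta$ whenever $1\le i\le1/\delta$.

Assume that this holds at the indices $1,\dots,i$, where $0\le i\le1/\delta$. At these indices, $\|m-x_k\|\le\rho_0\delta$. Iterating (3.6) gives
$$\|\mu^{(i)}-x_k\|=O(\varrho^i+\delta). \tag{5.2}$$
Since $\|C^{(i)}\|=O(\sqrt{i+1})$, it follows that $d_k^{(i)}=O(1)$.

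The derivative of the objective of the next $b$-step is $-2hq_k^{(i)}/\lambda+O(1)$ on $\mathscr B$, and $q_k^{(i)}\ge\min(q_k^{(0)},1/2)$. Thus $b^{(i+1)}=b_{\max}$ for large $h$. For $n\ne k$, equation (3.5) now gives
$$2\log\big(q_n^{(i+1)}/q_k^{(i+1)}\big)\le-2b_{\max}h/\lambda+O(1).$$
Hence $1-q_k^{(i+1)}=O(\delta^2)\le\delta$, which completes the induction.

By (5.2), $\|S^{(i)}\|=O(\varrho^{2i}+\delta)$ for $1\le i\le i_*=\lfloor1/\delta\rfloor$. Summing (3.4) yields
$$C^{(i_*)}\succeq\kappa\sum_{i=1}^{i_*}\big((C^{(i)})^{-1}-S^{(i)}\big)\succeq\big(c\sqrt{i_*}-O(1)\big)I.$$
This lower bound grows exponentially with $h$. We may take $\rho=O(1)$, $H=O(h^2)$ and $\Lambda=O(h)$, so $K$ is polynomially bounded in $h$. Theorem 4.1(iv) therefore gives $r=Q$ for large $h$. □

## 6 Conclusion

We have determined the asymptotic behavior of FIGARO from every feasible initial point. The background, amplitude, profile, mean and covariance always converge with finite length, and the limit is a blockwise minimizer of the fitting problem on a flat spanned by sample points. Normal to this flat, the precision grows like $\sqrt{\gamma_D\lambda i/\Delta}$. Collapse occurs for every dataset from suitable initial points, so boundedness cannot be proved in general, but Corollary 1 guarantees it under a condition on the inputs alone. Finding a threshold small enough for practical use and determining the exponent $\alpha$ remain open.
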